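# Faster Private Averaging Consensus: The Optimal Trade-off for One Round of Preparation

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a network wish to average their values without disclosing them. Fereydounian, Mokhtari, Pedarsani and Hassani showed that one round of message splitting, followed by the ordinary linear iteration, hides each value from every single other node if the graph has no generalized leaf. Their method retains the usual convergence rate $|\lambda_2|$. We show that this round can also make the iteration faster, and we determine by how much.

For every graph, consensus matrix, coalition and target rate, we find the least leakage over all one-round preparations, including nonlinear ones. For almost every consensus matrix with unit row sums, the best rate compatible with ideal privacy against $c$ colluders is exactly $|\lambda_{\tau+1}|$, where $\tau$ is an explicit graph parameter. On a $\kappa$-connected graph, $\tau\ge\max\{2,\kappa-c\}$. For Gaussian inputs and diagonalizable matrices, we also find the optimal mean-square convergence time up to an additive constant.

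## 1 Introduction

In averaging consensus, each node repeatedly replaces its state by a weighted average of the states around it. The error decays like $|\lambda_2|^t$, where $\lambda_2$ is the eigenvalue of second largest modulus of the weight matrix [2]. Starting from the private values discloses them at once, so it is natural to disguise the initial state and leave the iteration alone.

The PPAC algorithm of Fereydounian et al. [1] does this in one preparation round, with the graph and weights known to all nodes. Its main theorem says that no single node recovers another's value exactly when there is no *generalized leaf*. This is a pair $i\ne j$ such that every neighbor of $j$ other than $i$ has degree two and is adjacent to $i$. The theorem also computes the Gaussian leakage, shows that the rate remains $|\lambda_2|$, and bounds the convergence time from above.

Other methods tolerate collusion. Pairwise Gaussian masks approach ideal privacy when the honest nodes remain connected [3, 4], and modular masks attain it for bounded inputs [5]; see [6] for a comparison through mutual information. These methods inherit the rate of the underlying iteration. Polynomial filtering [7] and finite-time methods [8], including private ones [9], are faster, but they alter the iteration or post-process its history. To our knowledge, no earlier private one-round preparation improves on $|\lambda_2|$, and the limits of such preparations were unknown.

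Our contributions are as follows.

1. We give a preparation with the same communication as PPAC that places the disagreement and the noise in the quickly decaying modes. At every rate, its leakage approaches the minimum over all preparations, for all coalitions simultaneously.
2. For generic weights, we express the best rate compatible with ideal privacy through a connectivity parameter of the graph.
3. We prove matching upper and lower bounds on the convergence time.

Thus surplus connectivity can be exchanged for speed, and nonlinear preparations cannot improve this exchange. All optimality claims concern the architecture of [1]: one preparation round, then the unmodified iteration.

**Notation.** Let $\mathbf 1$ be the all-ones vector, $e_j$ a coordinate vector, and $\bar\varphi=\mathbf 1^\top\varphi/n$. We write $\mathbb R^S$ for the vectors supported on $S$, and $P_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$. Norms are Euclidean and logarithms are natural.

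## 2 Preliminaries

**Graph Theory.** The graph $G=(V,E)$ is connected, with $n\ge3$ nodes, minimum degree $d$ and vertex connectivity $\kappa$. The set $\bar N_j$ consists of $j$ and its neighbors, and $\bar N_C=\bigcup_{j\in C}\bar N_j$.

Let $K$ be a connected graph with at least two nodes. For a set $X$ of its nodes, let $\partial X$ be the nodes of $K\setminus X$ with a neighbor in $X$. Define
$$
\tau(K)=\min\left\lfloor\frac{|\partial V_1|+\dots+|\partial V_s|}{s-1}\right\rfloor, \tag{1}
$$
where the minimum is over partitions of $K$ into $s\ge2$ nonempty parts. This is the weak partition connectivity [10] of the hypergraph of closed neighborhoods.

We use a theorem of Lovász, Saks and Schrijver [11]. If $K$ is $k$-connected, its nodes can be assigned vectors in $\mathbb R^{|K|-k}$ so that any $|K|-k$ are independent and distinct nonadjacent nodes receive orthogonal vectors.

**Matrix Theory.** Let $\mathcal W$ be the affine space of real matrices with $W\mathbf 1=\mathbf 1$ and $W_{j\ell}=0$ for $\ell\notin\bar N_j$. Its subspaces $\mathcal W_{\rm ds}$ and $\mathcal W_{\rm sym}$ are defined by $W^\top\mathbf 1=\mathbf 1$ and $W^\top=W$, respectively. "Almost every" refers to Lebesgue measure on the space named.

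We also use specialization of Galois groups [12, §8.10]. Let $f\in\mathbb C[w_1,\dots,w_r][x]$ be monic, and obtain $f_0$ by setting some of the $w_i$ to zero. If $f_0$ is separable, then so is $f$, and $\operatorname{Gal}(f_0)\subseteq\operatorname{Gal}(f)$ for a suitable numbering of the roots.

**Information Theory.** If $\zeta$ is standard Gaussian and independent of $X$, then
$$
I(X;X+\sigma\zeta)\le \operatorname{tr}\operatorname{Cov}(X)/(2\sigma^2). \tag{2}
$$
If $X$ is a scalar Gaussian, then for every $Y$,
$$
\mathbb E\,(X-\mathbb E[X|Y])^2\ge \operatorname{Var}(X)\,e^{-2I(X;Y)}. \tag{3}
$$

**Classical Averaging Consensus.** The iteration is $v(t+1)=Wv(t)$. We call $W\in\mathcal W$ a *consensus matrix* if $W^t\to\mathbf 1p^\top$ for a vector $p$ without zero entries. The matrices of [1] are those with $p=\mathbf 1/n$, that is, the consensus matrices in $\mathcal W_{\rm ds}$. Order the eigenvalues so that $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$.

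For $0\le\rho<1$, define
$$
F_\rho=\{x\in\mathbb R^n:\limsup_t\|W^tx\|^{1/t}\le\rho\},\qquad U_\rho=F_\rho^\perp .
$$
By the Jordan form, $U_\rho$ is the real invariant subspace of $W^\top$ for the eigenvalues of modulus greater than $\rho$. These spaces change only at points of $\mathcal R=\{0,|\lambda_2|,\dots,|\lambda_n|\}$.

## 3 Problem Setup

Node $j$ holds $\xi_j=(u_j,r_j)$, where $u_j$ is its private value and $r_j$ is its randomness. All these variables are independent, and $u_j$ has mean $\mu_j$ and variance $\sigma_j^2\in(0,\infty)$. The target is $u^*=\frac1n\sum_ju_j$.

In a *preparation*, every node $j$ sends each neighbor a measurable function of $\xi_j$. It then computes $v_j(0)$ as a measurable function of $\xi_j$ and the messages it received. Message sizes are unrestricted.

A preparation is *correct* if $v(t)\to u^*\mathbf 1$ almost surely. It has *rate* $\rho$ if $\limsup_t\|v(t)-u^*\mathbf 1\|^{1/t}\le\rho$ almost surely. Equivalently, almost surely,
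$$
\varphi^\top v(0)=\bar\varphi\sum_ju_j\qquad\text{for all }\varphi\in U_\rho. \tag{4}
$$
Correctness is equivalent to having rate $|\lambda_2|$. PPAC has no smaller rate, because its $v(0)$ has a density on $\mathbb R^n$.

**Adversary model.** Fix $1\le c\le n-2$. A *coalition* is a set $C$ of between $1$ and $c$ nodes that follow the protocol and pool their observations. Put $H=V\setminus C$. The case $c=1$ is the model of [1].

**Privacy model.** The view $\mathfrak D_C$ consists of $\xi_C$, the preparation messages received by $C$, and all $v_\ell(t)$ with $\ell\in\bar N_C$ and $t\ge0$. We compare it with knowing only the sum of the values in each component of $G-C$.

## 4 Private Consensus

Call $\alpha\in[0,1)$ *attainable* if there are vectors
$$
a_j\in\mathbb R^{\bar N_j}\quad\text{with}\quad a_j-\mathbf 1/n\in F_\alpha\qquad(j\in V). \tag{5}
$$
On the slow modes, distributing $u_j$ locally with weights $a_j$ has the same effect as distributing it evenly over the whole network. The noise is drawn from $Z_j=F_\beta\cap\mathbb R^{\bar N_j}$, where $\beta\in[0,1)$ is a second parameter.

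> **Algorithm 1 (Spectral splitting).** Fix $\alpha,\beta$, vectors satisfying (5), and $\sigma>0$.
>
> *Preparation phase.* Each node $j$ does the following.
> 1. Draw a standard Gaussian vector $\zeta_j$ in $Z_j$, and put $\Gamma_j=u_ja_j+\sigma\zeta_j$.
> 2. Send $[\Gamma_j]_\ell$ to each neighbor $\ell$, and keep $[\Gamma_j]_j$.
> 3. Set $v_j(0)=\sum_{\ell\in\bar N_j}[\Gamma_\ell]_j$.
>
> *Consensus phase.* Iterate $v(t+1)=Wv(t)$.

One scalar crosses each edge in each direction during preparation. The algorithm has rate $\max\{\alpha,\beta\}$, since
$$
v(0)-u^*\mathbf 1=\sum_ju_j(a_j-\mathbf 1/n)+\sigma\sum_j\zeta_j. \tag{6}
$$

### 4.1 Privacy Leakage Measure

Following [1], the leakage about $j\in H$ is $\pi_C^{(j)}=I(\mathfrak D_C;u_j)$. For a component $K$ of $G-C$, put $s_K=\sum_{\ell\in K}u_\ell$.

**Definition 4.1.** A preparation is *$\delta$-private* if $\pi_C^{(j)}\le I(s_K;u_j)+\delta$ for every coalition $C$, component $K$ of $G-C$, and $j\in K$.

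We will see that every correct preparation reveals $s_K$. Thus $\delta$ measures only avoidable leakage, and *ideal privacy* means that $\delta$ can be made arbitrarily small.

## 5 Main Results

Let $\tau$ be the minimum of $\tau(K)$ over all coalitions $C$ and all components $K$ of $G-C$ with at least two nodes.

**Theorem 5.1 (informal).**

1. At rate $\rho$, every preparation reveals an explicit space $\mathcal L_C(\rho)$ of linear combinations of the honest values. Algorithm 1 leaks only $O(\sigma^{-2})$ more (Theorem 6.2).
2. At the rate of PPAC, this space contains only combinations of component sums. A single curious node then recovers only the values of degree-one nodes attached to it (Proposition 6.3).
3. For almost every $W\in\mathcal W$, the best rate compatible with ideal privacy is $|\lambda_{\tau+1}|$. The same holds in $\mathcal W_{\rm ds}$ if $\kappa=d$. In all three classes and on every graph, it is generically at most $|\lambda_{k+1}|$, where $k=\max\{2,\kappa-c\}$ (Theorem 7.2).
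4. For Gaussian inputs and diagonalizable $W$, Algorithm 1 has the optimal mean-square convergence time up to a constant number of iterations (Theorem 7.3).

These statements strengthen the privacy and convergence parts, (ii)–(iv), of the main theorem of [1]. Item 2 matches what pairwise masks already give [3, 4]. The new statements are items 1, 3 and 4.

The converse in item 1 is a hybrid argument, and the converse in item 4 uses martingale differences. Both turn an arbitrary preparation into a linear system.

Item 3 asks when a vector that agrees with a member of $U_\rho$ on each neighborhood agrees with a single member everywhere. This is neighborhood affine rigidity in the sense of Gortler et al. [13], who prove it for generic points under a connectivity assumption. The counting criterion for generic points goes back to Whiteley [14]; see also [15]. Our points come from eigenvectors of $W$, so we must transfer the criterion to them. We construct one good matrix and use a Galois group to pass to all choices of eigenvectors.

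Emmrich [16] used large Galois groups to show that eigenvector minors do not vanish. Related genericity results for Laplacians appear in [17, 18]. The rescaling of orthogonal representations in Lemma B.5 follows Alfakih [19].

## 6 Privacy Analysis

### 6.1 Linear Description of the View

Put
$$
O_C=\operatorname{span}\{(W^\top)^te_\ell:\ell\in\bar N_C,\ t\ge0\}.
$$
Observing the consensus phase is equivalent to observing $P_{O_C}v(0)$. For $g=(g_j)_{j\in H}$ with $g_j\in\mathbb R^{\bar N_j}$, define
$$
B_C(g)=\Big(([g_j]_i)_{j\in H,\,i\in C},\ P_{O_C}\sum_{j\in H}g_j\Big).
$$
In Algorithm 1, the view is equivalent to $(\xi_C,B_C(\Gamma_H))$.

**Definition 6.1.** The space $\mathcal L_C(\rho)\subseteq\mathbb R^H$ consists of the vectors $(\bar\varphi_j)_{j\in H}$ such that $\varphi_j\in U_\rho$ and, for some $y\in O_C$,
$$
\varphi_j=y\ \text{ on }\bar N_j\setminus C\qquad\text{for every }j\in H. \tag{7}
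$$
The space $\mathcal S_C$ is spanned by the indicators of the components of $G-C$.

### 6.2 Formal Statement of Privacy Results

**Theorem 6.2.** Let $W$ be any consensus matrix, let $0\le\rho<1$, and write $P=P_{\mathcal L_C(\rho)}$.

1. A preparation of rate $\rho$ exists if and only if $\rho$ is attainable.
2. For every preparation of rate $\rho$ and every coalition, $Pu_H$ is almost surely a function of $\mathfrak D_C$. Hence $\pi_C^{(j)}\ge I(Pu_H;u_j)$.
3. If $\rho$ is attainable, Algorithm 1 with $\alpha=\beta=\rho$ satisfies
$$
\pi_C^{(j)}\le I(Pu_H;u_j)+M/\sigma^2
$$
for all $C$ and $j\in H$, with $M$ independent of $\sigma$. If the inputs have densities, $u_j$ is a function of the view if and only if $e_j\in\mathcal L_C(\rho)$.

For Gaussian inputs of equal variance, the infimum of the leakage at rate $\rho$ is therefore $-\frac12\log(1-P_{jj})$.

**Proposition 6.3.** We always have $\mathcal S_C\subseteq\mathcal L_C(\rho)$. The rate $|\lambda_2|$ is attainable, and $\mathcal L_C(|\lambda_2|)=\mathcal S_C$.

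Define the *optimal private rate* $\rho^*\in\mathcal R$ as the least attainable $\rho$ with $\mathcal L_C(\rho)=\mathcal S_C$ for all coalitions. At rate $\rho^*$, Algorithm 1 is $\delta$-private once $\sigma^2\ge M/\delta$.

For Gaussian inputs and small $\delta$, no preparation of smaller rate is $\delta$-private. Indeed, conditioning on a strictly larger space of linear combinations strictly reduces the conditional variance of some $u_j$, and only finitely many spaces occur.

## 7 Convergence Analysis

**Proposition 7.1.** We have $\max\{2,\kappa-c\}\le\tau\le\max\{2,d-c+1\}$. If $G$ is $d$-regular and $d$-connected and $c=1$, then $\tau=d$.

**Theorem 7.2.** The following hold for almost every consensus matrix in the indicated space.

1. In $\mathcal W$, we have $\rho^*=|\lambda_{\tau+1}|$.
2. In $\mathcal W_{\rm ds}$, we have $\rho^*=|\lambda_{\tau+1}|$ if $\kappa=d$.
3. In each of $\mathcal W_{\rm ds}$ and $\mathcal W_{\rm sym}$, we have $\rho^*\le|\lambda_{k+1}|$, where $k=\max\{2,\kappa-c\}$.

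Almost every $W\in\mathcal W_{\rm sym}$ has $|\lambda_3|<|\lambda_2|$. To see this, note that the discriminant of $W^2$ is nonzero at matrices near $I$ with distinct eigenvalues, which exist by Lemma B.3. So for almost every symmetric consensus matrix, the improvement over PPAC is strict on every graph and for every $c$.

We turn to time. Let $T^*(\epsilon,\delta)$ be the least $t$ at which some correct, $\delta$-private preparation with $\mathbb E\|v(0)\|^2<\infty$ achieves
$$
\mathbb E\|v(t)-u^*\mathbf 1\|^2\le\epsilon^2.
$$
Call $(\alpha,\beta)\in\mathcal R^2$ *feasible* if there are vectors $a_j$ satisfying (5) with the following property. For every coalition $C$ and every $h\in\mathbb R^H$ orthogonal to $\mathcal S_C$,
$$
B_C\big((h_ja_j+z_j)_{j\in H}\big)=0\quad\text{for some }z_j\in F_\beta\cap\mathbb R^{\bar N_j}. \tag{8}
$$
It suffices to check a basis of such $h$, so feasibility is a finite linear system. With $\log(1/0)=\infty$, put
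$$
T_0(\epsilon,\delta)=\min_{(\alpha,\beta)\text{ feasible}}\ \max\left\{\frac{\log(1/\epsilon)}{\log(1/\alpha)},\ \frac{\log(1/(\epsilon\sqrt\delta))}{\log(1/\beta)}\right\}.
$$
The pair $(\rho^*,\rho^*)$ is feasible by Lemma B.1.

**Theorem 7.3.** Suppose the inputs are Gaussian and the consensus matrix is diagonalizable over $\mathbb C$. There are $M$ and $\delta_0>0$, depending only on $G,W,c$ and the input laws, such that
$$
|T^*(\epsilon,\delta)-T_0(\epsilon,\delta)|\le M\qquad(0<\epsilon\le1,\ 0<\delta\le\delta_0).
$$
Algorithm 1 attains the upper bound, even for non-Gaussian inputs. It also satisfies $\mathbb E\,t_\epsilon\le T_0+M$, where $t_\epsilon$ is the first time the error is at most $\epsilon$, as in [1].

**Corollary 7.4.** Let $G$ be $d$-regular and $d$-connected, let $c=1$, and let the inputs be Gaussian. For almost every consensus matrix in $\mathcal W_{\rm ds}$, in the same range of $\epsilon$ and $\delta$,
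$$
T^*(\epsilon,\delta)=\frac{\log(1/\epsilon)+\frac12\log(1/\delta)}{\log(1/|\lambda_{d+1}|)}+O(1).
$$

## 8 Conclusion

One preparation round can hide the inputs and remove slow modes at the same time, and linear splitting with Gaussian noise does so optimally. Theorem 6.2 determines $\rho^*$ for every consensus matrix.

We have not proved the combinatorial formula $\rho^*=|\lambda_{\tau+1}|$ for generic symmetric matrices, or in $\mathcal W_{\rm ds}$ when $\kappa<d$. Our lower bound on time concerns mean-square error, and its constants depend on the network. The cancellation of slow modes also assumes exact arithmetic.

## Appendix A: An Example

The gain can be large for ordinary weights. Join two cliques of size $q\ge4$ by two disjoint edges, and let $c=1$. Take $W=I-L/q$, where $L$ is the Laplacian. This is the weight rule used in the simulations of [1].

On vectors that agree on the two cliques, $L$ has eigenvalues $0$ and $q$. On vectors that are opposite, its eigenvalues are $q$, $q+2$, and the roots $\nu_\pm$ of $\nu^2-(q+2)\nu+4$. Since $q<\nu_+<q+2$ and $\nu_-=4/\nu_+$,
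$$
\lambda_2>1-4/q^2,\qquad |\lambda_3|=2/q.
$$
The eigenvector $\psi$ for $\lambda_2$ equals $\pm(1-\nu_-/2)$ at the ends of the joining edges and $\pm1$ elsewhere, with one sign per clique.

We have $U_{2/q}=\operatorname{span}\{\mathbf 1,\psi\}$. As $\psi$ is nonconstant on each closed neighborhood, $2/q$ is attainable. After any node is deleted, $\psi$ remains nonconstant on each clique and on a surviving joining edge. Hence (7) forces all $\varphi_j$ to coincide, and $\rho^*\le2/q$.

For $q=50$, PPAC asymptotically needs more than $600$ iterations to divide the error by $e$. With the same matrix, Algorithm 1 divides it by at least $25$ in every iteration.

## Appendix B: Proofs

### B.1 Theorem 6.2

**Lemma B.1.** Consider Algorithm 1 and a coalition $C$.

(a) If (8) holds for every $h$ orthogonal to a subspace $\mathcal L\subseteq\mathbb R^H$, then $\pi_C^{(j)}\le I(P_{\mathcal L}u_H;u_j)+M/\sigma^2$.

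(b) If $\alpha=\beta=\rho$, then (8) holds for $h$ if and only if $h\perp\mathcal L_C(\rho)$.

*Proof.* (a) Choose solutions $z=-Th$ of (8) that depend linearly on $h\perp\mathcal L$. Put $Y=T(I-P_{\mathcal L})u_H+\sigma\zeta_H$. Then
$$
B_C(\Gamma_H)=B_C\big(([P_{\mathcal L}u_H]_ja_j)_j\big)+B_C(Y).
$$
Since $\xi_C$ is independent of the honest variables, data processing and the chain rule give
$$
\pi_C^{(j)}\le I(P_{\mathcal L}u_H;u_j)+I(u_H;Y\mid P_{\mathcal L}u_H).
$$
The last term is at most $I(u_H;Y)$, which is at most $M/\sigma^2$ by (2).

(b) The linear functionals of $B_C(g)$ are exactly the sums $\sum_jf_j^\top g_j$ in which each $f_j$ agrees on $\bar N_j\setminus C$ with a common $y\in O_C$. Such a functional vanishes on $\bigoplus_jZ_j$ if and only if each $f_j$ agrees on $\bar N_j$ with some $\varphi_j\in U_\rho$. By (5), its value at $(h_ja_j)_j$ is then $\sum_jh_j\bar\varphi_j$. Equation (8) is solvable exactly when all these values vanish. ∎

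*Proof of Theorem 6.2.* (1) Algorithm 1 gives sufficiency. Conversely, replace $\xi_j$ by an independent copy $\xi_j'$, and let $\Delta$ be the old initial state minus the new one. Then $\Delta\in\mathbb R^{\bar N_j}$. By (4), almost surely $\varphi^\top\Delta=\bar\varphi(u_j-u_j')$ for all $\varphi\in U_\rho$. An outcome with $u_j\ne u_j'$ supplies $a_j=\Delta/(u_j-u_j')$.

(2) Number the honest nodes $1,\dots,m$, and let $\xi_H'$ be an independent copy of $\xi_H$. Let $v^{(j)}$ be the initial state obtained by using the copies at the honest nodes $j+1,\dots,m$. Thus $v^{(m)}=v(0)$. Each $\Delta_j=v^{(j)}-v^{(j-1)}$ lies in $\mathbb R^{\bar N_j}$. As above, $\varphi^\top\Delta_j=\bar\varphi(u_j-u_j')$ for all $\varphi\in U_\rho$.

Take $y$ and $\varphi_j$ satisfying (7). Then
$$
\sum_{j\in H}\bar\varphi_j(u_j-u_j')=y^\top\big(v(0)-v^{(0)}\big)+\sum_{j\in H}\sum_{i\in C}[\varphi_j-y]_i\,[\Delta_j]_i .
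$$
The right side is a function of $(\mathfrak D_C,\xi_H')$, for the following reasons:

- The view determines $y^\top v(0)$, since $y\in O_C$.
- The vector $v^{(0)}$ depends only on $\xi_C$ and $\xi_H'$.
- For $i\in C$, each message entering $[v^{(j)}]_i$ was either observed or can be computed from $\xi_H'$.

By Fubini's theorem we may fix a value of $\xi_H'$. Hence $\sum_j\bar\varphi_ju_j$ is almost surely a function of the view. Apply this to a basis of $\mathcal L_C(\rho)$.

(3) The inequality follows from Lemma B.1. If $e_j\in\mathcal L_C(\rho)$, part (2) gives recovery. Otherwise choose $h\perp\mathcal L_C(\rho)$ with $h_j\ne0$, and take $z$ from (8). Moving $(u_H,\zeta_H)$ in the direction $(h,z/\sigma)$ changes $u_j$ but not the view. Any estimator is therefore correct at no more than one point of each line in this direction. As $(u_H,\zeta_H)$ has a density, it is correct with probability zero. ∎

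### B.2 Proposition 6.3

Let $K$ be a component of $G-C$, and let $y$ equal $np$ on $K$ and zero elsewhere. If $\ell\notin\bar N_C$, then $y$ agrees on $\bar N_\ell$ with either $np$ or $0$. Since $W^\top p=p$, we obtain $(W^\top-I)y\in\mathbb R^{\bar N_C}\subseteq O_C$.

The space $O_C$ is $W^\top$-invariant, so it contains $(W^\top)^ty-y$ for every $t$. It therefore contains the limit $(\mathbf 1^\top y)p-y$. It also contains $p=\lim_t(W^\top)^te_i$ for $i\in C$. Thus $y\in O_C$. Taking $\varphi_j=np$ for $j\in K$ and $\varphi_j=0$ otherwise puts the indicator of $K$ in $\mathcal L_C(\rho)$.

At $\rho=|\lambda_2|$ we have $U_\rho=\operatorname{span}\{p\}$, and $a_j=e_j/(np_j)$ satisfies (5). For adjacent honest nodes $j,\ell$, equation (7) gives $[\varphi_j]_\ell=[\varphi_\ell]_\ell$. Since $p_\ell\ne0$, this forces $\varphi_j=\varphi_\ell$. ∎

### B.3 Proposition 7.1

Let $b$ denote the numerator in (1). At least $s-1$ pairs of parts are adjacent, and each such pair contributes at least $2$ to $b$. Hence $\tau\ge2$.

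Call a part $X$ *dominating* if $\partial X=K\setminus X$, and let $t$ be the number of dominating parts. If $t\ge1$, they contribute at least $(t-1)|K|+(s-t)$ to $b$. If $K$ is $k$-connected, every other part contributes at least $k$, so $b\ge k(s-1)$ for every $t$. This gives $\tau\ge\kappa-c$.

Now let $G$ be $d$-regular and $d$-connected, and let $K=G-i$. A non-dominating part contributes at least $d-1$, and at least $d$ if it contains no neighbor of $i$. If $t=0$, then $b\ge sd-d$. Otherwise,
$$
b\ge(t-1)|K|+(s-t)+(s-t)(d-1)\ge d(s-1).
$$

For the upper bound, put $d'=\max\{2,d-c+1\}$ and choose $j$ of degree $d$. If $d\ge2$, let $C$ consist of $\min\{c,d-1\}$ neighbors of $j$. If $d=1$, let $C$ be one node outside $\bar N_j$. In both cases,
$$
|\bar N_j\setminus C|=d'. \tag{9}
$$
Separating $j$ from the rest of its component gives $\tau\le d'$. ∎

### B.4 Theorem 7.2

Let $K$ be a connected induced subgraph with at least two nodes, and put $S_j=\bar N_j\cap K$. Call $\Phi\in\mathbb C^{n\times k}$ *$K$-rigid* if every solution $(\theta_j)_{j\in K}$, with $\theta_j\in\mathbb C^k$, of
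$$
[\Phi\theta_j]_\ell=[\Phi\theta_\ell]_\ell\qquad(j\in K,\ \ell\in S_j) \tag{10}
$$
is constant in $j$.

Rigidity depends only on the submatrix $\Phi_K$ of rows in $K$. It survives deletion of columns, invertible column operations and nonzero row scalings. It says that (10) has its largest possible rank, $k(|K|-1)$. It is therefore witnessed by a nonzero minor, which is a polynomial homogeneous in each column of $\Phi$.

**Lemma B.2.**

(a) Suppose any $k$ rows of $\Phi_K$ are independent and all $|S_j|\ge k$. If the left kernel of $\Phi_K$ is spanned by vectors each supported in some $S_j$, then $\Phi$ is $K$-rigid.

(b) A $K$-rigid matrix with $k$ columns exists if and only if $k\le\tau(K)$. In that case the real rigid matrices are dense.

*Proof.* (a) Given a solution of (10), put $y_\ell=[\Phi\theta_\ell]_\ell$. This vector agrees with $\Phi\theta_j$ on $S_j$, so the left kernel annihilates it. Hence $y=\Phi_K\theta$ for some $\theta$. Comparing on $S_j$ gives $\theta_j=\theta$.

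(b) Suppose a partition has $b<k(s-1)$. For $\theta$ constant on its parts, (10) consists of $b$ equations in $ks$ unknowns. The solution space has dimension greater than $k$, so no matrix is rigid.

Conversely, let $k\le\tau(K)$. The partition that separates $j$ from the rest shows $|S_j|\ge k$. Choose a coordinatewise maximal vector of nonnegative integers $(m_j)_{j\in K}$ subject to
$$
\sum_{j\in X}m_j\le|X\cup\partial X|-k\qquad(\emptyset\ne X\subseteq K). \tag{11}
$$
By maximality, each node lies in a set for which equality holds. The function $|X\cup\partial X|$ is submodular, so equality also holds for the union of two intersecting such sets. The maximal ones therefore partition $K$. Summing over this partition gives
$$
\sum_jm_j=|K|+b-sk\ge|K|-k.
$$
Equality holds by (11) with $X=K$.

Form a $(|K|-k)\times|K|$ matrix with $m_j$ rows supported on $S_j$ for each $j$, and with generic entries. By (11), any $r\ge1$ rows meet at least $r+k$ columns. After any $k$ columns are deleted, Hall's theorem gives a perfect matching. Thus all maximal minors are nonzero, and a basis of the kernel satisfies (a). Density follows because rigidity is witnessed by a polynomial. ∎

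From now on, $\mathcal A$ is any of $\mathcal W,\mathcal W_{\rm ds},\mathcal W_{\rm sym}$, with affine coordinates $w$. In the next three lemmas, its members need not be consensus matrices.

**Lemma B.3.** The polynomial $\det(xI-W)$ is separable over $\mathbb C(w)$. The Galois group of $\chi(x)=\det(xI-W)/(x-1)$ is the full symmetric group on its $n-1$ roots.

*Proof.* By specialization, it suffices to treat $W=I-L(w)$, where $L(w)$ is the weighted Laplacian of a spanning tree. Taking positive weights shows that $\chi(1)\ne0$. We induct on $n$, the case $n=2$ being trivial.

Setting the weight of a pendant edge to zero turns $\chi$ into $(x-1)\chi'$, where $\chi'$ belongs to the smaller tree. So $\chi$ is separable, and its group contains all permutations fixing one root. If the group moves that root, it is the full symmetric group.

Otherwise the root lies in $\mathbb C(w)$. Being integral over $\mathbb C[w]$, it is a polynomial $1-\nu(w)$. Now $\nu(w)$ is an eigenvalue of $L(w)$ for every complex $w$, so $|\nu(w)|\le\|L(w)\|$. Hence $\nu=\sum_e\gamma_ew_e$ is linear, and it is nonzero because $\chi(1)\ne0$.

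Giving weight one to a single edge and zero to the rest shows $\gamma_e\in\{0,2\}$. Now give weight one to an edge with $\gamma_e=2$ and to one adjacent edge. Then $\nu\in\{2,4\}$, whereas the eigenvalues of this Laplacian are $0,1,3$. This is a contradiction. ∎

If $W$ has distinct eigenvalues, an *eigenbasis* is an invertible matrix $\Psi=(\psi_1,\dots,\psi_n)$ of eigenvectors of $W^\top$, with $\psi_1$ belonging to $1$ and the others in any order. Note that $\bar\psi_m=0$ for $m\ge2$, and $\bar\psi_1\ne0$.

**Lemma B.4.** Let $Q$ be a polynomial homogeneous in each column. If $Q(\Psi)\ne0$ for one eigenbasis of one $W_0\in\mathcal A$, then $Q(\Psi)\ne0$ for every eigenbasis of almost every $W\in\mathcal A$.

*Proof.* Put $\psi(w,x)=\operatorname{adj}(xI-W^\top)g$, where $g$ is chosen so that this vector is nonzero at $W_0$ for each eigenvalue $x$. At any simple eigenvalue, it is a multiple of the corresponding eigenvector. Let
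$$
q(w,x_2,\dots,x_n)=Q\big(\psi(w,1),\psi(w,x_2),\dots,\psi(w,x_n)\big).
$$
Suppose $q$ vanished at one ordering of the roots of $\chi$ in its splitting field. By Lemma B.3 it would vanish at every ordering. Evaluation at $W_0$ extends to the integral extension of $\mathbb C[w]$ generated by the roots, so this would contradict the hypothesis.

The product of $q$ over all orderings is therefore a nonzero polynomial in $w$. The conclusion holds wherever this polynomial and the discriminant of $W$ are both nonzero. ∎

Call $K$ *honest* if it is a component of some $G-C$ and has at least two nodes.

**Lemma B.5.** For almost every $W\in\mathcal A$, every eigenbasis has the following properties.

(a) All its minors are nonzero.

(b) The matrix $(\psi_1,\dots,\psi_k)$ is $K$-rigid if $k=2$ or if $K$ is $k$-connected.

(c) If $\mathcal A=\mathcal W$ and $K$ is honest, then $(\psi_1,\dots,\psi_\tau)$ and $(\psi_2,\dots,\psi_{\tau+1})$ are $K$-rigid.

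(d) Let $\mathcal A=\mathcal W_{\rm ds}$, let $K$ be honest, and let $2\le k\le\kappa$. Then $(\psi_1,\dots,\psi_k)$ is $K$-rigid if $k\le\tau$, and $(\psi_2,\dots,\psi_k)$ is $K$-rigid if $k\le\tau+1$.

*Proof.* By Lemma B.4, each of the finitely many conditions needs only one example.

(a) Take a symmetric matrix with distinct eigenvalues and a nonempty set $S$ of rows. The eigenvectors restricted to $S$ span $\mathbb R^S$, and the restriction of $\psi_1=\mathbf 1$ is nonzero. So some minor on $S$ that includes $\psi_1$ is nonzero. If $S\ne V$, the remaining eigenvectors span $\mathbf 1^\perp$, which restricts onto $\mathbb R^S$. So some minor on $S$ that excludes $\psi_1$ is nonzero. Lemma B.4 then covers all choices of columns.

(b) Let $k=2$. For adjacent $j,\ell\in K$, equation (10) makes $\Phi(\theta_j-\theta_\ell)$ vanish at both nodes. By (a), $\theta_j=\theta_\ell$.

If $K$ is $k$-connected, take the vectors given by [11]. They have a linear dependence with no zero coefficient, so we may rescale them to sum to zero. Their Gram matrix $\Omega$ satisfies $\Omega\mathbf 1=0$, and its $j$th row is supported on $S_j$. Its kernel has dimension $k$ and contains no nonzero vector with $k$ zero entries. By Lemma B.2(a), a basis of this kernel is $K$-rigid.

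Perturb $I-\Omega$ among the symmetric weight matrices of $K$ so that its eigenvalues become distinct. This is possible by Lemma B.3 applied to $K$. The $k$ eigenvectors with eigenvalues near $1$ span a space close to $\ker\Omega$. They are therefore rigid, and one of them is $\mathbf 1$.

Extend the matrix by the identity outside $K$. The other $k-1$ selected eigenvalues remain simple. A further small perturbation in $\mathcal W_{\rm sym}$ makes all eigenvalues distinct and preserves rigidity.

(c) Take $W_0\in\mathcal W_{\rm sym}$ satisfying (a). Let $\Phi_0$ be either of the two stated sets of columns, chosen real, and write $W_0^\top\Phi_0=\Phi_0\Lambda$ with $\Lambda$ diagonal. Choose a real $K$-rigid $\Phi$ close to $\Phi_0$.

Since $\tau\le d+1$, the rows of $\Phi_0$ in each $\bar N_j$ have rank $\tau$. Solving for one column at a time, we obtain a matrix $A$ close to $W_0$, supported on the edges and diagonal, with $A^\top\Phi=\Phi\Lambda$.

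The matrix $A$ has distinct real eigenvalues. One of them, $\lambda'$, is near $1$ and has a right eigenvector $g$ near $\mathbf 1$. With $D=\operatorname{diag}(g)$, put
$$
W=D^{-1}AD+(1-\lambda')I\in\mathcal W.
$$
The columns of the rigid matrix $D\Phi$ are eigenvectors of $W^\top$. They include the eigenvector for $1$ exactly when $\Phi_0$ does.

(d) Take $W_0\in\mathcal W_{\rm sym}$ satisfying (a), with $\Phi_0=(\mathbf 1,\psi_2,\dots,\psi_k)$ real and $G$-rigid. This is possible by (b). Let $\mathcal Y$ be the affine space of real matrices with first column $\mathbf 1$ and the other $k-1$ columns orthogonal to $\mathbf 1$.

Each required rigidity property holds somewhere in $\mathcal Y$. Indeed, apply Lemma B.2(b) and scale the rows to make the first column $\mathbf 1$. Then correct the other column sums in a row outside $K$. We may therefore choose $\Phi\in\mathcal Y$ with that property arbitrarily close to $\Phi_0$.

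Construct $A$ as in (c). Then $A^\top\mathbf 1=\mathbf 1$, and the small vector $r=\mathbf 1-A\mathbf 1$ satisfies
$$
\Phi^\top r=(I-\Lambda)\Phi^\top\mathbf 1=0.
$$
Let $P_j$ be the orthogonal projection onto $\{z\in\mathbb R^{\bar N_j}:\Phi^\top z=0\}$, and put $R=\sum_jP_j$. The $P_j$ vary continuously near $\Phi_0$, by (a). The kernel of $R$ consists of the vectors that agree on each $\bar N_j$ with a member of the column space of $\Phi$. By $G$-rigidity, it equals that column space. So $R$ has constant rank near $\Phi_0$, and its pseudoinverse $R^+$ stays bounded.

The vectors $P_jR^+r$ are thus small and sum to $r$. Add the $j$th of them to column $j$ of $A$. The resulting $W$ lies in $\mathcal W_{\rm ds}$, has distinct eigenvalues, and satisfies $W^\top\Phi=\Phi\Lambda$. ∎

*Proof of Theorem 7.2.* Let $W$ satisfy Lemma B.5, and order its eigenbasis by decreasing modulus. By (a) and Cramer's rule, each $e_i$ has nonzero coefficients on all eigenvectors. As the eigenvalues are distinct, $O_C=\mathbb R^n$ for every coalition. We prove three claims.

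*Claim 1. If $k\le d+1$ and $(\psi_1,\dots,\psi_k)$ is rigid on every honest $K$, then $\rho^*\le|\lambda_{k+1}|$.*

At $\rho=|\lambda_{k+1}|$, the space $U_\rho$ lies in the span of these columns. By (a), restriction to each $\bar N_j$ is injective on $U_\rho$. The functional $\varphi\mapsto\bar\varphi$ is therefore represented by some $a_j\in\mathbb R^{\bar N_j}$, so $\rho$ is attainable. Rigidity makes the $\varphi_j$ in (7) constant on each component. Hence $\mathcal L_C(\rho)=\mathcal S_C$.

*Claim 2. If $(\psi_2,\dots,\psi_{\tau+1})$ is rigid on every honest $K$, then $\rho^*\ge|\lambda_{\tau+1}|$.*

Let $\rho<|\lambda_{\tau+1}|$, and choose $C$ and $K$ with $\tau(K)=\tau$. By Lemma B.2(b), equation (10) has a nonconstant solution for $\Phi=(\psi_1,\dots,\psi_{\tau+1})$. If its $\psi_1$-coefficients were all equal, removing them would contradict the hypothesis. So the means of $\varphi_j=\Phi\theta_j$ are not constant on $K$.

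Set $\varphi_j=0$ on $H\setminus K$, and $y_\ell=[\varphi_\ell]_\ell$ on $H$. The real and imaginary parts satisfy (7), and one of them gives an element of $\mathcal L_C(\rho)\setminus\mathcal S_C$.

*Claim 3. We have $\rho^*\ge|\lambda_{d'+1}|$.*

Let $\rho<|\lambda_{d'+1}|$, and take $j$ and $C$ from (9). Some nonzero $\varphi\in\operatorname{span}\{\psi_1,\dots,\psi_{d'+1}\}$ vanishes on $\bar N_j\setminus C$. By (a), its $\psi_1$-coefficient is nonzero, so $\bar\varphi\ne0$. Use its real or imaginary part as $\varphi_j$ in (7), with $y$ and all other $\varphi_\ell$ equal to zero. Then $e_j\in\mathcal L_C(\rho)\setminus\mathcal S_C$.

Part 1 of the theorem follows from Claims 1 and 2 and Lemma B.5(c). Part 3 follows from Claim 1 and Lemma B.5(b).

For part 2, the assumption $\kappa=d$ gives $\tau\le d'\le\max\{2,\kappa\}$. The upper bound then follows from Claim 1 and Lemma B.5(b) or (d). If $\tau=d'$, Claim 3 gives the lower bound. Otherwise $3\le\tau+1\le d'\le\kappa$, and Claim 2 applies by Lemma B.5(d) with $k=\tau+1$. ∎

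### B.5 Theorem 7.3

Here $\lesssim$ hides constants depending only on $G,W,c$ and the input laws, and $\delta\le1$. Put $E_t=W^t-\mathbf 1p^\top$. Then $E_t\mathbf 1=0$, and a correct preparation has error $E_tv(0)$. For $t\ge1$ and $\gamma\in\mathcal R$, expansion in eigenvectors gives
$$
\|E_tx\|\lesssim\gamma^t\|x\|\qquad(x\in F_\gamma), \tag{12}
$$
$$
\operatorname{dist}(x,F_\gamma)\lesssim\|E_tx\|\max_{m\ge2:\,|\lambda_m|>\gamma}|\lambda_m|^{-t}\qquad(x\perp p), \tag{13}
$$
where an empty maximum is zero.

**Upper bound.** Run Algorithm 1 with a minimizing feasible pair and its vectors $a_j$. By Lemma B.1(a), it is $\delta$-private for some $\sigma\lesssim\delta^{-1/2}$. By (6) and (12), its error at time $\lceil T_0\rceil+k$, for $k\ge1$, is at most $Y\epsilon|\lambda_2|^k$. Here $Y$ does not depend on $k$, and $\mathbb EY^2\lesssim1$. A constant $k$ gives the mean-square bound. Also $t_\epsilon\le T_0+O(1+\log(1+Y))$, which gives the bound in expectation.

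**Lower bound.** Suppose a correct, $\delta$-private preparation with square-integrable $v=v(0)$ has mean-square error at most $\epsilon^2$ at time $t-1$. Then $t\ge1$ and $\mathbb E\|E_tv\|^2\lesssim\epsilon^2$. We extract an approximate solution of (5) and (8).

*Step 1: the vectors $a_j$.* Put $a_j=\mathbb E[(u_j-\mu_j)v]/\sigma_j^2$. Locality, correctness and Cauchy–Schwarz give, respectively,
$$
a_j\in\mathbb R^{\bar N_j},\qquad p^\top a_j=1/n,\qquad\|E_ta_j\|\lesssim\epsilon. \tag{14}
$$

These vectors may be large, so we also fix bounded substitutes. Let $\gamma_j\in\mathcal R$ be least such that some $b_j\in\mathbb R^{\bar N_j}$ has $b_j-\mathbf 1/n\in F_{\gamma_j}$. Fix this $b_j$ independently of the preparation. Then $p^\top b_j=1/n$, and we claim that
$$
\|E_tb_j\|\lesssim\epsilon. \tag{15}
$$
This is immediate from (12) if $\gamma_j=0$. Otherwise let $\gamma$ be the next smaller element of $\mathcal R$. The affine space $\mathbb R^{\bar N_j}-\mathbf 1/n$ misses $F_\gamma$, so it has positive distance from it. By (13) and (14), $1\lesssim\gamma_j^{-t}\epsilon$. Now (12) gives (15).

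*Step 2: the use of privacy.* Fix $C$ and a vector $h$ from a fixed basis of $\mathcal S_C^\perp\subseteq\mathbb R^H$. Put
$$
X=\sum_{j\in H}h_j(u_j-\mu_j)/\sigma_j^2,\qquad \hat X=\mathbb E[X\mid\mathfrak D_C].
$$
By Theorem 6.2 and Proposition 6.3, the view determines every $s_K$. For $j\in K$, privacy and (3) show that the mean-square error of estimating $u_j$ from the view is at least $e^{-2\delta}\operatorname{Var}(u_j\mid s_K)$. By orthogonality,
$$
\mathbb E\big(\mathbb E[u_j\mid\mathfrak D_C]-\mathbb E[u_j\mid s_K]\big)^2\le2\delta\sigma_j^2.
$$
This is trivial when $K=\{j\}$. Moreover,
$$
\frac{\mathbb E[u_j\mid s_K]-\mu_j}{\sigma_j^2}=\frac{s_K-\mathbb Es_K}{\operatorname{Var}(s_K)}
$$
does not depend on $j\in K$, and $h$ sums to zero on $K$. Hence $\mathbb E\hat X^2\lesssim\delta$.

*Step 3: local increments.* Number the honest nodes $1,\dots,m$. Let $\mathcal F_j$ be generated by $\xi_C,\xi_1,\dots,\xi_j$, and put
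$$
D_j=\mathbb E[v\mid\mathcal F_j]-\mathbb E[v\mid\mathcal F_{j-1}].
$$
Independence and orthogonality of martingale differences give
$$
D_j\in\mathbb R^{\bar N_j},\quad p^\top D_j=\frac{u_j-\mu_j}{n},\quad \mathbb E\|E_tD_j\|^2\lesssim\epsilon^2,\quad \mathbb E[XD_j]=h_ja_j .
$$
For $i\in C$, the quantity $\mathbb E[v_i\mid\mathcal F_j]$ is obtained by integrating out the messages of the later honest nodes. It is thus a function of the view. So is
$$
P_{O_C}\sum_jD_j=P_{O_C}v-\mathbb E[P_{O_C}v\mid\xi_C].
$$
Hence $B_C((D_j)_j)$ is a function of the view, and it is orthogonal to $X-\hat X$. With $q_j=\mathbb E[\hat XD_j]$, this says
$$
B_C\big((h_ja_j-q_j)_j\big)=0.
$$
Put $\eta_j=np^\top q_j$. By Cauchy–Schwarz, $|\eta_j|\lesssim\sqrt\delta$ and $\|E_tq_j\|\lesssim\epsilon\sqrt\delta$. By (15), the vectors $z_j=\eta_jb_j-q_j\in\mathbb R^{\bar N_j}$ then satisfy
$$
p^\top z_j=0,\qquad\|E_tz_j\|\lesssim\epsilon\sqrt\delta,\qquad\big\|B_C\big((h_ja_j+z_j)_j\big)\big\|\lesssim\sqrt\delta. \tag{16}
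$$
The vectors $a_j$ are the same for every $C$ and $h$.

*Step 4: from approximate to exact feasibility.* For an integer $k\ge1$, let $\alpha$ and $\beta$ be the largest elements of $\mathcal R$ with
$$
\alpha^{t+k}\le\epsilon,\qquad\beta^{t+k}\le\epsilon\sqrt\delta.
$$
If $m\ge2$ and $|\lambda_m|>\alpha$, then $\epsilon|\lambda_m|^{-t}<|\lambda_2|^k$, and the analogous bound holds for $\beta$. By (13), (14) and (16),
$$
\operatorname{dist}(a_j-\mathbf 1/n,F_\alpha)+\operatorname{dist}(z_j,F_\beta)\lesssim|\lambda_2|^k.
$$
So the linear system defining feasibility of $(\alpha,\beta)$ has an approximate solution with residual $\lesssim|\lambda_2|^k+\sqrt\delta$.

The residual of an inconsistent linear system is bounded away from zero, and there are only finitely many pairs. Choose the constant $k$ large and $\delta_0$ small. Then $(\alpha,\beta)$ must be feasible, which gives $T_0\le t+k$. ∎

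### B.6 Corollary 7.4

Almost every $W$ has distinct eigenvalues, so Theorem 7.3 applies. By Proposition 7.1 and Theorem 7.2, the pair $(|\lambda_{d+1}|,|\lambda_{d+1}|)$ is feasible. It remains to exclude every pair with $\beta<|\lambda_{d+1}|$.

For such $\beta$, Lemma B.5(a) gives $Z_j=\{0\}$ for all $j$. If $i\ne j$, then $G-i$ is connected, so some $h\perp\mathcal S_{\{i\}}$ has $h_j\ne0$. Equation (8) then forces $[a_j]_i=0$. Thus $a_j=e_j$ for every $j$.

Now take $j$ adjacent to $i$. Since $e_j\in O_{\{i\}}$, equation (8) forces $h_j=0$ for every $h\perp\mathcal S_{\{i\}}$, a contradiction. ∎
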